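# Polylogarithmic Sketches for 1-Center and 1-Median under Kendall's Tau

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far $n$ rankings of $d$ candidates can be compressed if only the optimal cost of aggregating them under Kendall's tau distance must be preserved. In $\ell_1$, the value of 1-center is approximated by a subset of the input whose size depends only on the accuracy. Under Kendall's tau, such a subset may need exponential size for any fixed factor below 2.

We show that one can instead compress each ranking separately, to $\mathrm{poly}(\log(nd)/\epsilon)$ bits. With high probability, these sketches determine within factor $1+\epsilon$ the 1-center value and the 1-median value (Kemeny score) of every subset of the input, and hence the cost of every $k$-center or $k$-median clustering. The sketch is linear in the permutation matrix. As a consequence, the Kemeny score of an entire election can be $(1+\epsilon)$-approximated in one pass over a dynamic stream, using $\mathrm{poly}(\log(nd)/\epsilon)$ bits in total. Our bounds concern space. The decoder uses exhaustive search, and it reports values and partitions but not centers.

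**Keywords and phrases** rank aggregation, Kendall's tau, 1-center, Kemeny score, coresets, linear sketches, streaming

## 1 Introduction

Rank aggregation asks for one ranking that represents many. The standard measure of disagreement between two rankings is Kendall's tau, the number of pairs of candidates that they order differently. Minimizing the average distance to the input is the 1-median problem, also called Kemeny aggregation. Minimizing the maximum distance is the 1-center problem, also called maximum rank aggregation. Both are NP-hard [5, 12]. Their optimal values measure how close a group of voters is to a consensus, and they are the quantities one compares when clustering rankings.

Carmel, Guo, Jiang and Krauthgamer [8] showed that for 1-center in $\ell_1$, the optimal value is much cheaper to preserve than the optimal solutions. A subset of the input whose optimal centers are all nearly optimal may need size exponential in the dimension, whereas $\tilde O(1/\epsilon^2)$ points preserve the value. Their work was motivated in part by metrics that embed into $\ell_1$, such as Kendall's tau, and by streaming and dynamic algorithms. For Kendall's tau itself they obtained only a lower bound.

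We study whether the value has a small summary under Kendall's tau. Two simple examples show that the $\ell_1$ approach does not carry over.

First, the summary cannot be a small subset. The set of all rankings has 1-center value $\binom d2$. By McDiarmid's inequality, a random ranking is within distance $(\frac12+\epsilon)\binom d2$ of a fixed one, except with probability $e^{-\epsilon^2d/2}$. So every subset of fewer than $e^{\epsilon^2d/2}$ rankings has value at most $(\frac12+\epsilon)\binom d2$.

Second, the value is not determined by the $\ell_1$ geometry of the input. Compare the rankings $123456$, $231456$, $312456$ with the rankings $213456$, $124356$, $123465$. Under the usual embedding, with one coordinate per pair of candidates, the two triples differ by an isometry of the hypercube. Yet their 1-center values are 2 and 1, and their 1-median values are $4/3$ and 1. The cause is that a center must be transitive.

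We show that a polylogarithmic number of bits per ranking nevertheless suffices.

### 1.1 Problem setup

A ranking is a permutation $\pi\in\mathcal S_d$, where $\pi(u)$ is the position of candidate $u$. Denote Kendall's tau distance by $\tau$. For $P=(\pi_1,\dots,\pi_n)$, let
$$\operatorname{opt}(P)=\min_{\sigma\in\mathcal S_d}\max_i\tau(\sigma,\pi_i),\qquad \operatorname{med}(P)=\min_{\sigma\in\mathcal S_d}\frac1n\sum_i\tau(\sigma,\pi_i).$$
Throughout, $n,d\ge2$ and $\epsilon,\delta\in(0,\frac12)$.

▶ **Definition 1.1** (Linear Sketch). *A* linear sketch of size $m$ *is a random map $\operatorname{sk}(\pi)=\sum_{u}M(u,\pi(u))$. Here $M$ takes values in a vector space over a prime field, whose vectors occupy at most $m$ bits, and $M$ can be evaluated in space $m$ from a random seed of at most $m$ bits.*

All rankings are sketched with the same seed, which the decoder also receives. We want the sketches to tell which balls around the input rankings have a common point.

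▶ **Definition 1.2** (Value-Preserving Sketch). *A sketch is* $(\epsilon,\delta)$-value-preserving for $n$ rankings *if it has a decoder with the following property. For all $\pi_1,\dots,\pi_n\in\mathcal S_d$, with probability at least $1-\delta$, simultaneously for all $r\in[0,\infty]^n$, the decoder, given $r$ and $\operatorname{sk}(\pi_1),\dots,\operatorname{sk}(\pi_n)$,*

- *accepts if some $\sigma\in\mathcal S_d$ satisfies $\tau(\sigma,\pi_i)\le r_i$ for all $i$; and*
- *rejects if no $\sigma\in\mathcal S_d$ satisfies $\tau(\sigma,\pi_i)\le(1+\epsilon)r_i$ for all $i$.*

### 1.2 Our results

**Value-preserving sketches.** Our main result is the following.

▶ **Theorem 1.3.** *There is a linear sketch of size $\mathrm{poly}(\log(nd/\delta)/\epsilon)$ for $\mathcal S_d$ that is $(\epsilon,\delta)$-value-preserving for $n$ rankings.*

One sketch serves many objectives at once. Let $f:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ be monotone and positively homogeneous, for example a maximum or a weighted sum over any subset of the coordinates. The *$f$-cost* of a partition of $[n]$ is the minimum, over one center in $\mathcal S_d$ per part, of $f$ applied to the distances from the rankings to their centers.

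▶ **Corollary 1.4.** *With probability at least $1-\delta$, the sketches of Theorem 1.3 determine within factor $1+\epsilon$ the $f$-cost of every partition, for every such $f$. In particular, they approximate $\operatorname{opt}(Q)$ and $\operatorname{med}(Q)$ for all nonempty $Q\subseteq P$, and they yield $(1+\epsilon)$-optimal $k$-center and $k$-median partitions for all $k$.*

**Proof.** Minimize $f(r)$ over those $r\in\{0,\dots,d^2\}^n$ whose restriction to each part, extended by $\infty$, is accepted. The result is at most the $f$-cost and at least the $f$-cost divided by $1+\epsilon$. ◀

The centers themselves cannot be recovered, since an approximate center of a single ranking is that ranking. We have not optimized the degree of the polynomial, and we do not claim polynomial decoding time.

We prove Theorem 1.3 in Sections 2–4. Positions are measured against one input ranking, the *anchor*. The proof has three steps.

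1. Inside an interval of $L$ consecutive candidates, a polylogarithmic sample determines all achievable vectors of distances up to a small multiple of $L^2$ (Section 2). This is useful when the rankings disagree on many pairs of the interval.
2. When they disagree on few pairs, the candidates that travel far hardly interact, and each contributes a one-dimensional median cost. Thus $\operatorname{med}$ is an $\ell_1$-type quantity plus corrections over dyadic intervals, and the corrections too small for sampling to detect are negligible in total. This gives a sketch for the 1-median of a few rankings (Section 3).
3. The 1-center problem is not convex, but its non-convexity can be confined to a few intervals, which the first step handles. On the rest we sample from a dual solution, following [8]. This reduces the $n$ constraints to 1-median problems on $\mathrm{poly}(1/\epsilon)$ rankings each (Section 4).

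**Streaming and dynamic algorithms.** In a *dynamic stream*, triples $(i,u,x)$, meaning $\pi_i(u)=x$, are inserted and deleted in an arbitrary order that is fixed in advance. The numbers $n,d$ are known, and the final triples describe $n$ permutations $P$.

▶ **Theorem 1.5.** *Consider one-pass algorithms for dynamic streams that succeed with probability $2/3$.*

(a) *$\operatorname{med}(P)$ can be $(1+\epsilon)$-approximated using $\mathrm{poly}(\log(nd)/\epsilon)$ bits.*

(b) *$\operatorname{opt}(P)$ can be $(1+\epsilon)$-approximated from a summary of $n\cdot\mathrm{poly}(\log(nd)/\epsilon)$ bits.*

(c) *If $d\ge C\log n$ for a suitable constant $C$, then approximating $\operatorname{opt}(P)$ within a factor below $4/3$ requires $\Omega(n)$ bits.*

We prove this theorem in Section 5. For $n=2$, part (a) estimates the distance between two streamed permutations. Ajtai, Jayram, Kumar and Sivakumar [2] gave an algorithm for that problem with space $O(\sqrt d\log d)$ for fixed $\epsilon$, and we know of no earlier polylogarithmic bound.

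### 1.3 Related work

In Euclidean space, a random projection preserves the cost of all clusterings [19]. The closest result to ours is by Charikar and Waingarten [10], who gave polylogarithmic sketches for $\ell_p^p$ clustering costs with $p\in[1,2]$. They use the fact that the cost of a cluster splits over the coordinates, which transitivity rules out here.

Kemeny aggregation has a PTAS [16]. The related problem of feedback arc set in tournaments has a one-pass $(1+\epsilon)$-approximation with space near-linear in the number of vertices [9]. Sampling voters also gives fast aggregation algorithms in several ranking metrics [7]. These algorithms output a ranking, so they need $\Omega(d)$ bits. To our knowledge, sketches of polylogarithmic size that $(1+\epsilon)$-approximate $\operatorname{med}$ or $\operatorname{opt}$ were not known even for three rankings.

Several of our tools are borrowed. Sampling dense constraint problems goes back to [3, 14], and our version for many objectives uses the potential argument behind weak regularity [13, 21]. Randomly shifted grids are standard in geometric streaming [15]. Combining enumeration with randomized rounding is familiar from Closest String [18].

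## 2 Estimating intervals by sampling

### 2.1 Notation and basic tools

Fix an anchor $\pi_0$ and rankings $\pi_1,\dots,\pi_n$. In the analysis we rename the candidates so that $\pi_0$ is the identity. The decoder does not know this renaming, and refers to an interval of candidates only by its positions in the anchor.

Let $\operatorname{Inv}(\sigma)$ be the set of pairs that an ordering $\sigma$ inverts relative to the anchor. We identify sets of pairs with their indicator vectors, write $|x|=\sum_ex_e$, and let $\chi_i$ be the indicator of $\operatorname{Inv}(\pi_i)$. For a vector $x$ indexed by pairs, with entries in $[0,1]$, define $g(x)\in\mathbb R^n$ by
$$g_i(x)=|x|-2\langle x,\chi_i\rangle=\|x-\chi_i\|_1-|\chi_i|.$$
The map $g$ is linear, $|g_i(x)|\le|x|$, and
$$\tau(\sigma,\pi_i)=\tau(\pi_0,\pi_i)+g_i(\operatorname{Inv}\sigma).\tag{1}$$
For a tuple $T$ of indices, a subscript $T$ denotes the average over $i\in T$, as in $g_T$ and $\chi_T$.

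The *length* of a pair $\{u,v\}$ is $|u-v|$. We use two facts, the first from [11] and the second immediate:
$$\sum_u|\pi(u)-u|\le2|\operatorname{Inv}\pi|,\qquad \{u,v\}\in\operatorname{Inv}\pi\ \Rightarrow\ |u-v|<|\pi(u)-u|+|\pi(v)-v|.\tag{2}$$

Most parts of our sketch have the following form. Each entry $(u,\pi(u))$ generates some *records*, which name $u$ and come from a universe of size $\mathrm{poly}(d)$. Let $A(\pi)$ be the set of all these records. We identify records with distinct elements of a prime field of size $\mathrm{poly}(d)$, and store $\sum_{z\in A(\pi)}z^j$ for $0\le j<2k$. We call this *storing $A(\pi)$ with capacity $k$*. It is a linear sketch, and the invertibility of Vandermonde matrices gives the following standard fact (cf. [20]).

▶ **Fact 2.1.** *If $|A(\pi)\triangle A(\pi')|\le k$, then the two sketches determine both $A(\pi)\setminus A(\pi')$ and $A(\pi')\setminus A(\pi)$.*

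The next lemma says that a few candidates can be placed almost independently of one another.

▶ **Lemma 2.2.** *Let $\sigma,\pi$ be orderings of a set $J$, let $H\subseteq J$, and let $\sigma',\pi'$ be their restrictions to $J\setminus H$. For $u\in H$, let $\operatorname{rk}_\sigma(u)$ be the number of elements of $J\setminus H$ that precede $u$ in $\sigma$. Then*
$$0\le\tau(\sigma,\pi)-\tau(\sigma',\pi')-\sum_{u\in H}|\operatorname{rk}_\sigma(u)-\operatorname{rk}_\pi(u)|\le|H|^2+2|H|\sqrt{\tau(\sigma',\pi')}.$$

**Proof.** The elements of $J\setminus H$ preceding $u$ form a prefix $A$ of $\sigma'$ and a prefix $B$ of $\pi'$. The number of disagreements between $u$ and $J\setminus H$ is
$$|A\triangle B|=\big||A|-|B|\big|+2\min\{|A\setminus B|,|B\setminus A|\}.$$
The orderings $\sigma',\pi'$ disagree on all of $(A\setminus B)\times(B\setminus A)$, so the minimum is at most $\sqrt{\tau(\sigma',\pi')}$. Pairs inside $H$ contribute between $0$ and $|H|^2$. ◀

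### 2.2 Probes

Fix a threshold $\ell\in(0,\infty]$. A pair is *short* if its length is less than $\ell$, and *long* otherwise. Let $\operatorname{Inv}_\ell(\sigma)$ be the set of short inversions of $\sigma$. For $U\subseteq[d]$, define
$$G(U)=\{g(\operatorname{Inv}_\ell\sigma):\sigma\text{ is an ordering of }U\}\subseteq\mathbb R^n.$$
Distances between such sets are Hausdorff distances in the $\ell_\infty$ norm. For an interval $W\subseteq[d]$, let $[x]_W$ be the point of $W$ nearest to $x$, and define
$$\psi_W(u)=\min_{y\in\mathbb R}\frac1n\sum_{i=1}^n\big|[\pi_i(u)]_W-y\big|,\qquad\operatorname{foot}(W)=\sum_{u\in W}\psi_W(u).$$

A *probe* has a length $L$, which is a power of two, an accuracy $\eta\in(0,1)$, and a failure probability $\delta$. Let $\kappa=\Theta(\eta)$ be a sufficiently small power of two. Let $t=\Theta(\kappa^{-3}\log(nd/(\kappa\delta)))$ be a sufficiently large even integer, and let $s$ be the least power of two with $s\ge8t/\kappa^4$. If $L>s$, put $p=s/L$ and $b=\kappa L$. Otherwise put $p=b=1$.

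Each candidate $u$ joins a sample $S$ with probability $p$, and independently receives a uniform offset $\xi_u\in\{0,\dots,b-1\}$. These choices are $t$-wise independent across candidates, so they need only $O(t\log(dL))$ random bits. The *rounded position* of $u$ in $\pi$ is $\tilde\pi(u)=b\lfloor(\pi(u)+\xi_u)/b\rfloor$. We have $|\tilde\pi(u)-\pi(u)|<b\le L$ and $pL\le s$. Since $p/b\le s^2/L^2$, we also have
$$\Pr[u\in S\text{ and }\tilde\pi_i(u)\ne\tilde\pi_0(u)]\le\frac{s^2}{L^2}\,|\pi_i(u)-u|.\tag{3}$$

The *trace* of $u$ is $(\tilde\pi_0(u),\dots,\tilde\pi_n(u))$. The *view* of an interval $W$ is the multiset of non-constant traces of the candidates $u\in S$ with $\tilde\pi_0(u)\in W$. Constant traces are left out because they cancel when sketches are subtracted.

▶ **Lemma 2.3.** *Fix $\pi_0,\dots,\pi_n$ and $\ell$. With probability at least $1-\delta$, the following hold.*

(a) *For every interval $W\subseteq[d]$ with $|W|\le L$, one can compute from its view a set $\widehat G(W)$ within distance $\eta L^2$ of $G(W)$, and a number within $\eta L^2$ of $\operatorname{foot}(W)$.*

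(b) *For every $i$ with $\tau(\pi_0,\pi_i)\le L^2$, at most $4s^2$ candidates $u\in S$ have $\tilde\pi_i(u)\ne\tilde\pi_0(u)$.*

There are too many orderings for a union bound, so we first replace them by a small family. Let $k=1/\kappa$ and let $\Delta_k$ be the probability simplex in $\mathbb R^k$. Put $c_i(u,v)=1-2\chi_i(\{u,v\})$ if $0<v-u<\ell$, and $c_i(u,v)=0$ otherwise. For maps $z,z'$ from candidates to $\mathbb R^k$, define $B^U(z,z')\in\mathbb R^n$ by
$$B_i^U(z,z')=\sum_{u,v\in U}c_i(u,v)\sum_{j>j'}z_j(u)z'_{j'}(v).$$

▶ **Lemma 2.4.** *There is a family $\mathcal Z$ of maps $[d]\to\Delta_k$, with $\log|\mathcal Z|=O(\kappa^{-3}\log(nd/\kappa))$, such that for every $U\subseteq[d]$, the sets $G(U)$ and $\{B^U(z,z):z\in\mathcal Z\}$ are within distance $O(\kappa|U|^2+|U|^{3/2}\sqrt{\log n})$.*

**Proof.** A *test* is a map $\phi:[d]\to[-1,1]^k$ of one of the forms
$$\phi_j(u)=\pm c_i(u,v)\mathbb 1_{\{j>j'\}}\qquad\text{or}\qquad\phi_j(u)=\pm c_i(v,u)\mathbb 1_{\{j'>j\}},$$
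for fixed $i,v,j'$. There are at most $4ndk$ tests. A *step* along $\phi$ replaces each $z(u)$ by the Euclidean projection of $z(u)+\kappa^2\phi(u)$ onto $\Delta_k$. Let $\mathcal Z$ consist of the maps reachable in at most $2/\kappa^3$ steps from the map that is uniform everywhere. It has the stated size.

A labeling of $U$ by $[k]$ can be viewed as a map $x$ into the vertices of $\Delta_k$. Sorting by label, with ties broken by the anchor, gives an ordering $\sigma_x$ with $g(\operatorname{Inv}_\ell\sigma_x)=B^U(x,x)$.

Given $z\in\mathcal Z$, draw the labels independently from the distributions $z(u)$. Then $B^U(x,x)$ has mean $B^U(z,z)$, and one label affects each coordinate by at most $|U|$. By McDiarmid's inequality and a union bound, some outcome is within $O(|U|^{3/2}\sqrt{\log n})$ of the mean in all coordinates.

Conversely, cut any ordering of $U$ into $k$ nearly equal consecutive groups. The resulting labeling $x$ has $\sigma_x$ within distance $\kappa|U|^2$ of that ordering. Start from the uniform $z$, and take a step whenever some test satisfies
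$$\sum_{u\in U}\langle x(u)-z(u),\phi(u)\rangle>\kappa|U|.$$
The potential $\sum_{u\in U}\|x(u)-z(u)\|_2^2$ starts at most $2|U|$. Each step reduces it by at least $(2\kappa^3-\kappa^4k)|U|=\kappa^3|U|$, so the process stops at some $z\in\mathcal Z$. Now
$$B^U(x,x)-B^U(z,z)=B^U(x-z,x)+B^U(z,x-z).$$
In each coordinate, each term on the right is a sum of $|U|$ convex combinations of test values. Its absolute value is therefore at most $\kappa|U|^2$. ◀

**Proof of Lemma 2.3.** If $L\le s$, all candidates are sampled and traces are exact. The positions of $W$ missing from the view hold candidates that never move, so (a) holds with no error. Part (b) follows from (2). Assume from now on that $L>s$.

*Concentration.* By [6], for even $t\ge4$, a sum $X$ of $t$-wise independent $[0,1]$-valued variables with mean $\mu$ satisfies
$$\Pr[|X-\mu|\ge\lambda]\le8\big((t\mu+t^2)/\lambda^2\big)^{t/2}.$$
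This is at most $8\cdot2^{-t}$ when $\mu\le s$ and $\lambda=\kappa^2s$, and also when $\mu\le\lambda=2s^2$. The second case, with (2) and (3), gives (b).

For $z\in\mathcal Z$ and $i\in[n]$, let $F_{z,i}(u,v)\in[-1,1]$ be the $(u,v)$ term of $B_i(z,z)$. We apply the first case, treating positive and negative parts separately, to the following sums:

1. the number of sampled candidates in any $b$ consecutive positions of any of $\pi_0,\dots,\pi_n$;
2. the number of sampled $u$ with $\tilde\pi_0(u)=y$, for any $y$;
3. the sums over $u\in S\cap W$ of $F_{z,i}(u,v)$, of $\frac1L\sum_{u'\in W}F_{z,i}(u',u)$, and of $\psi_W(u)/L$, for any $z,i,v$ and any interval $W$ with $|W|\le L$.

There are $|\mathcal Z|\cdot\mathrm{poly}(nd)$ sums. By the choice of $t$, with probability at least $1-\delta$ part (b) holds and all these sums are within $2\kappa^2s$ of their means. In particular, the counts in item 1 are $O(\kappa s)$, and $|S\cap W|=O(s)$.

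*Passing to the sample.* Applying item 3 to the inner sum and then to the outer sum gives
$$B^{S\cap W}(z,z)=p^2B^W(z,z)\pm O(\kappa s^2)\qquad\text{for all }z\in\mathcal Z.$$
Since $L>s\ge\kappa^{-2}\log n$, Lemma 2.4 shows that $p^{-2}G(S\cap W)$ is within $O(\kappa L^2)$ of $G(W)$.

*Passing to traces.* Extend $G$ to a multiset $X$ of vectors $(x_0,\dots,x_n)$ as follows. An ordering of $X$ yields the vector whose $i$th entry is the sum of $\operatorname{sgn}(x'_i-x_i)$ over the pairs with $0<x'_0-x_0<\ell$ in which $x'$ is placed first. For the exact position vectors of a set $U$, this gives $G(U)$.

Let $X$ be the multiset of all traces of candidates $u\in S$ with $\tilde\pi_0(u)\in W$. By item 1, these candidates differ from $S\cap W$ in $O(\kappa s)$ elements. Rounding changes the coefficient of $\{u,v\}$ in coordinate $i$ only if one of $|\pi_i(u)-\pi_i(v)|$, $|u-v|$ and $\big||u-v|-\ell\big|$ is at most $2b$. By item 1, there are $O(\kappa s^2)$ such pairs for each $i$. Hence $G(X)$ is within $O(\kappa s^2)$ of $G(S\cap W)$.

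*Restoring the constant traces.* The mean $\mu_y$ of the count in item 2 does not depend on the permutations, so the decoder knows it. For each multiple $y$ of $b$ in $W$, it adds copies of $(y,\dots,y)$ to the view until at least $\mu_y$ traces begin with $y$. There are $O(1/\kappa)$ values of $y$, so the resulting multiset $X'$ differs from $X$ in $O(\kappa s)$ elements. The decoder outputs $\widehat G(W)=p^{-2}G(X')$, and the total error is $O(\kappa L^2)\le\eta L^2$.

Finally, $\psi_W$ is 1-Lipschitz in the $\ell_\infty$ norm of the position vector, is at most $L$, and vanishes on constant vectors. By items 1 and 3, its sum over the view, divided by $p$, is $\operatorname{foot}(W)\pm O(\kappa L^2)$. ◀

## 3 Sketches for the 1-median of few rankings

In this section we prove the following theorem.

▶ **Theorem 3.1.** *For every $q\ge2$, there is a linear sketch of size $\mathrm{poly}(q,\log d,1/\epsilon)\cdot\log(1/\delta)$ such that, for all $\pi_1,\dots,\pi_q$, their sketches give a $(1\pm\epsilon)$-estimate of $\operatorname{med}(\pi_1,\dots,\pi_q)$ with probability at least $1-\delta$.*

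The case $q=2$ estimates distances, because $\operatorname{med}(\pi_1,\pi_2)=\tau(\pi_1,\pi_2)/2$.

We use the notation of Section 2 with $n=q$, $\pi_0=\pi_1$ and $\ell=\infty$. For $J\subseteq[d]$, let $\operatorname{med}(J)$ be the 1-median value of the rankings restricted to $J$. Put $w(u)=\max_i|\pi_i(u)-u|$ and $w(J)=\sum_{u\in J}w(u)$. Charging each pair to its endpoint of larger $w$ and using (2), we get that
$$\text{at most }4w(J)\text{ pairs inside }J\text{ are inverted by some }\pi_i.\tag{4}$$
Thus $\operatorname{med}(J)\le4w(J)$. For an interval $J$ and $u\in J$, we also have $\psi_J(u)\le w(u)$.

### 3.1 A decomposition into local corrections

Let $N$ be the least power of two with $N\ge d$, and choose $\theta\in\{0,\dots,N-1\}$ uniformly. For each power of two $L\le2N$, the *windows of level $L$* are the nonempty sets $((j-1)L-\theta,\,jL-\theta]\cap[d]$, for integers $j$. The only window of level $2N$ is $[d]$.

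A window $I$ of level $L\ge2$ is split at the half-integer $(j-\frac12)L-\theta+\frac12$, its *midpoint*, into two children $I',I''$, one of which may be empty. Define
$$\Phi(J)=\operatorname{med}(J)-\operatorname{foot}(J),\qquad D(I)=\Phi(I)-\Phi(I')-\Phi(I'').$$
Since $\Phi$ vanishes on singletons and on the empty set,
$$\operatorname{med}([d])=\operatorname{foot}([d])+\sum_ID(I),\qquad|D(I)|=O(\min\{L^2,w(I)\}).\tag{5}$$

Let $\gamma$ be a small power of two, and let $Z_I$ be the set of candidates of $I$ within distance $2\gamma L$ of its midpoint. The next lemma shows that a window with little movement has a small correction.

▶ **Lemma 3.2.** *If $w(I)\le\gamma^4L^2$, then $|D(I)|=O(\gamma w(I)+w(Z_I))$.*

**Proof.** Let $H=\{u\in I:w(u)>\gamma L\}$. Then $|H|\le w(I)/(\gamma L)\le\gamma\sqrt{w(I)}$. We first show that for $J\in\{I,I',I''\}$,
$$\operatorname{med}(J)=\operatorname{med}(J\setminus H)+\sum_{u\in J\cap H}\psi_J(u)\pm O(\gamma w(I)).\tag{6}$$

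Fix $u\in J\cap H$ and $i$, and let $x=\pi_i(u)$. If $j$ candidates $v\in J$ satisfy $v<x\le\pi_i(v)$, their displacements sum to at least $j^2/2$, so $j\le\sqrt{2w(I)}$. The same bound holds for $\pi_i(v)<x\le v$. Hence, with ranks taken in $J\setminus H$,
$$\operatorname{rk}_{\pi_i}(u)=[\pi_i(u)]_J-\min J\pm O(\sqrt{w(I)}).$$
It follows that $\min_y\frac1q\sum_i|y-\operatorname{rk}_{\pi_i}(u)|=\psi_J(u)\pm O(\sqrt{w(I)})$.

The left inequality of Lemma 2.2 now gives the lower bound in (6). For the upper bound, take an optimal ordering of $J\setminus H$, and insert each $u\in J\cap H$ at a median of its ranks. By (4) and the triangle inequality, that optimal ordering is within distance $8w(I)$ of the restricted anchor, and so within $12w(I)$ of every restricted $\pi_i$. The right inequality of Lemma 2.2 completes the proof of (6).

Substitute (6) into $D(I)$. The terms of $H$ cancel, and up to $O(\gamma w(I))$ what remains is
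$$\big[\operatorname{med}(I\setminus H)-\operatorname{med}(I'\setminus H)-\operatorname{med}(I''\setminus H)\big]-\sum_{u\in I\setminus H}\big[\psi_I(u)-\psi_{I(u)}(u)\big],$$
where $I(u)$ is the child containing $u$.

The first bracket is nonnegative. By concatenating optimal orderings of the two children, it is at most the number of pairs between $I'\setminus H$ and $I''\setminus H$ that some $\pi_i$ inverts. By (2) these pairs lie in $Z_I$, so by (4) there are at most $4w(Z_I)$ of them.

A candidate outside $H\cup Z_I$ never crosses the midpoint, so its term in the sum is zero. Every other term has absolute value at most $w(u)$. ◀

### 3.2 Proof of Theorem 3.1

**Finding the scale.** Call $(u,x)\in[d]^2$ a *cell*, and say that $\pi$ *covers* it if $\pi(u)\le x$. The squared Euclidean distance between the indicator vectors of the cells covered by $\pi_i$ and by $\pi_1$ is $\sum_u|\pi_i(u)-u|$. Let $F$ be the sum of these quantities over $i$.

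The sketch of Alon, Matias and Szegedy [4] estimates a squared Euclidean norm within any constant factor, from signed sums with 4-wise independent signs. Here these sums are integers of absolute value at most $d^2$, so they can be stored in our field. Using $O(\log q)$ of them, with probability $0.99$ we either detect that $F=0$ and output $0$, or find a power of two $R$ with $F\le R\le4F$. By (2), and since $\tau(\pi_1,\pi_i)\le q\operatorname{med}([d])$,
$$w([d])\le R\le8q^2\operatorname{med}([d]).$$

For each of the $O(\log(qd))$ possible values of $R$, we keep an independent copy of the sketch in Algorithm 1. We show that the copy for the chosen $R$ has error $O(\gamma R\log d)$ with probability $0.9$. Taking $\gamma=\Theta(\epsilon/(q^2\log d))$ and the median of $O(\log(1/\delta))$ repetitions then proves the theorem.

---

**Algorithm 1** Sketch of $\pi$ at scale $R$.

1. Select cells pairwise independently with probability $\rho=\min\{1,1/(\gamma^2R)\}$. Store the selected cells covered by $\pi$.
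2. Choose the shift $\theta$. For each level $L\ge2$, do the following with fresh randomness.
   - Draw a probe of length $L$, accuracy $\eta=\gamma^5$ and failure probability $1/(100\log_2(2N))$.
   - Select windows of level $L$ pairwise independently with probability $\rho_L=\min\{1,L^2/(\gamma^2R)\}$.
   - Store the records $(I,u,\tilde\pi(u))$ for which $I$ is selected, $u\in S$, and $\tilde\pi(u)$ is within distance $sL/\gamma$ of $I$.

---

**Capacity.** At most $2R$ cells are covered by some but not all of the rankings, and in expectation at most $2/\gamma^2$ of them are selected. At level $L$, a position is within distance $sL/\gamma$ of $O(s/\gamma)$ windows. By (3), the records of $\pi_i$ and $\pi_1$ at this level differ in expectation in
$$O(s/\gamma)\cdot\rho_L\cdot s^2R/L^2=O(s^3/\gamma^3)$$
elements. By Markov's inequality, capacity $\mathrm{poly}(q,\log d,1/\gamma)$ lets the decoder recover all these differences with probability $0.99$. With probability $0.99$, all the probes satisfy Lemma 2.3.

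**The first term of (5).** For a cell $c$, let $f_c$ be the fraction of rankings that disagree with $\pi_1$ about covering it. A median of $\pi_1(u),\dots,\pi_q(u)$ lies on a majority side of every threshold, so
$$\operatorname{foot}([d])=\sum_c\min\{f_c,1-f_c\}.$$
The decoder knows all nonzero terms of selected cells. Their sum divided by $\rho$ is an unbiased estimate with variance $O(\gamma^2R^2)$.

**The corrections.** The minimum of the $i$th coordinate over $G(J)$ is minus the number of inversions of $\pi_i$ inside $J$. Thus, by (1),
$$\operatorname{med}(J)=\min_{v\in G(J)}\frac1q\sum_iv_i-\frac1q\sum_i\min_{v\in G(J)}v_i.$$
The view of $I$ determines the views of its children, so it gives an estimate $\widehat D(I)$ within $9\eta L^2$ of $D(I)$. Let $Y_I=\widehat D(I)$ if $|\widehat D(I)|>18\eta L^2$, and $Y_I=0$ otherwise. In both cases,
$$|Y_I-D(I)|\le\min\{|D(I)|,27\eta L^2\}=O(\gamma w(I)+w(Z_I)).\tag{7}$$
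The last bound is Lemma 3.2 when $w(I)\le\gamma^4L^2$, and follows from $\eta=\gamma^5$ otherwise. At each level, a fixed candidate lies in some $Z_I$ with probability $O(\gamma)$ over $\theta$. So the right side of (7), summed over all windows, has expectation $O(\gamma R\log d)$. Note also that $|Y_I|\le2|D(I)|$.

Call $I$ *spoiled* if some $u\in S$ has $\tilde\pi_0(u)\in I$ and has some $\tilde\pi_i(u)$ farther than $sL/\gamma$ from $I$. Such a candidate has $w(u)\ge sL/(2\gamma)$, and it spoils at most one window of this level. The expected number of spoiled windows at level $L$ is therefore at most $2\gamma pR/(sL)\le2\gamma R/L^2$. By (5), omitting them costs $O(\gamma R)$ per level in expectation.

Now let $I$ be selected, and let $u\in S$ have $\tilde\pi_0(u)\in I$. The anchor's record for $(I,u)$ is missing from the records of $\pi_i$ exactly when $\tilde\pi_i(u)\ne\tilde\pi_0(u)$. In that case, either $\pi_i$ has another record for $(I,u)$, which reveals $\tilde\pi_i(u)$, or it has none, which reveals that $I$ is spoiled. So the decoder can identify the selected unspoiled windows and obtain their views.

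It adds $Y_I/\rho_L$ over these windows. Conditioned on the shift and the probes, this is an unbiased estimate of the sum of $Y_I$ over all unspoiled windows. Its variance at level $L$ is zero if $\rho_L=1$. Otherwise, by (5), the variance is at most
$$\sum_IY_I^2/\rho_L=O(L^2R/\rho_L)=O(\gamma^2R^2).$$
By the inequalities of Markov and Chebyshev, the resulting estimate of (5) has error $O(\gamma R\log d)$, with overall probability at least $0.9$. ◀

This decoder can be run in space polynomial in the sketch size, by enumerating sparse differences and orderings of the completed views.

## 4 Value-preserving sketches

In this section we prove Theorem 1.3. The main work is an additive version at a single scale. In Sections 4.1 and 4.2, the anchor is an input ranking $\pi_a$, and **all of $\pi_1,\dots,\pi_n$ are within distance $R$ of it**, where $R\ge1$ is a power of four. Note that $g_a(x)=|x|$.

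Let $\gamma$ be a sufficiently small power of two, and set
$$q=\frac1{\gamma^{2}},\quad\ell=\frac{\sqrt R}{\gamma^2},\quad L=\frac\ell\gamma,\quad\Lambda=\frac L\gamma,\quad\beta=\frac{\gamma^2R}{\log n},\quad\zeta=\gamma^3\beta.$$
For $T\in[n]^q$, let $\operatorname{best}(T)=\min_\sigma g_T(\operatorname{Inv}\sigma)$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

▶ **Proposition 4.1.** *Suppose we are given an estimate of $\operatorname{best}(T)$ within $2\gamma R$ for every $T\in[n]^q$, and a set $\widehat G(W)$ within distance $\zeta$ of $G(W)$ for every interval $W$ with $|W|\le\Lambda$. Then there is a test for vectors $v\in\mathbb R^n$ with the following properties.*

(a) *It accepts if some $\sigma$ has $|\operatorname{Inv}\sigma|\le R$ and $g(\operatorname{Inv}\sigma)\le v$.*

(b) *If it accepts, then some $\sigma$ has $g(\operatorname{Inv}\sigma)\le v+O(\gamma R)$.*

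### 4.1 Long pairs, windows, and dual sampling

We first show that transitivity can be ignored on long pairs.

▶ **Lemma 4.2.** *Let $x=\operatorname{Inv}_\ell(\sigma_0)+y$, where $\sigma_0\in\mathcal S_d$ and $y$ is a $[0,1]$-valued vector supported on long pairs. If $|x|\le8R$, then some $\sigma\in\mathcal S_d$ satisfies $g(\operatorname{Inv}\sigma)\le g(x)+O(\gamma R)$.*

**Proof.** View $x$ as a weighted graph, and let $H$ be the set of candidates of degree at least $\gamma\ell$. Then $|H|\le16R/(\gamma\ell)=16\gamma\sqrt R$.

We claim that $\sigma_0$ has no long inversion with both ends outside $H$. Otherwise, take a shortest one, $u<v$. Since $\ell-1>|H|+2\gamma\ell$, some $u'\notin H$ with $u<u'<u+\ell$ forms a short inversion with neither $u$ nor $v$. The pair $\{u,u'\}$ is short, so it is not inverted. The pair $\{u',v\}$ is not inverted either: if it is short, by the choice of $u'$, and if it is long, by minimality. This contradicts transitivity.

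Define $\sigma$ by ordering $[d]\setminus H$ as in $\sigma_0$, and inserting each $u\in H$ at the integer rank nearest to
$$\sum_{v\notin H,\ v<u}(1-x_{uv})+\sum_{v\notin H,\ v>u}x_{uv}.$$
The same expression with $\chi_i$ in place of $x$ equals $\operatorname{rk}_{\pi_i}(u)$. Therefore
$$|\operatorname{rk}_\sigma(u)-\operatorname{rk}_{\pi_i}(u)|\le\tfrac12+\sum_{v\notin H}|x_{uv}-\chi_i(\{u,v\})|.$$

Now consider the pairs disjoint from $H$. On these, $\operatorname{Inv}\sigma$ equals the short part of $x$. Replacing $x_e$ by $0$ on a long pair $e$ increases the distance to $\chi_i$ only if $e\in\operatorname{Inv}\pi_i$, and then by $x_e$. By (2), such a pair contains one of the at most $4R/\ell$ candidates that $\pi_i$ displaces by at least $\ell/2$. Candidates outside $H$ have degree below $\gamma\ell$, so the total increase is at most $4\gamma R$.

The restrictions of $\sigma$ and $\pi_i$ to $[d]\setminus H$ are within distance $9R$. Lemma 2.2 thus gives
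$$\tau(\sigma,\pi_i)\le\|x-\chi_i\|_1+4\gamma R+\tfrac12|H|+|H|^2+6|H|\sqrt R=\|x-\chi_i\|_1+O(\gamma R).\qquad◀$$

The short pairs can be optimized locally. For integers $1-L<j\le d$, let $W_j=[j,j+L)\cap[d]$. In this section, these sliding intervals are the *windows*. Each short pair lies in between $(1-\gamma)L$ and $L$ windows, and the windows in one residue class modulo $L$ partition $[d]$. For $T\in[n]^q$, define:

- $\operatorname{long}(T)$, the minimum of $g_T(E)$ over sets $E$ of long pairs;
- $\operatorname{loc}_T(j)=\min_{h\in G(W_j)}h_T$;
- $\operatorname{inv}_T(j)$, the average over $i\in T$ of the number of short inversions of $\pi_i$ inside $W_j$.

The numbers $\operatorname{inv}_T(j)$ sum to at most $R$ over each residue class. All our minima are at most $0$, and $g_T(E)\le0$ implies $|E|\le2\langle E,\chi_T\rangle$. Hence the minimizers of $\operatorname{best}(T)$ and $\operatorname{long}(T)$ have at most $2R$ pairs, and a minimizer of $\operatorname{loc}_T(j)$ has at most $2\operatorname{inv}_T(j)$ short inversions.

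▶ **Lemma 4.3.** $\operatorname{best}(T)=\operatorname{long}(T)+\frac1L\sum_j\operatorname{loc}_T(j)\pm O(\gamma R)$.

**Proof.** For the upper bound, concatenate the minimizing orderings of the windows in one residue class, add the minimizing set of long pairs, and apply Lemma 4.2. Then average over the classes.

For the lower bound, let $\sigma$ attain $\operatorname{best}(T)$. Its long inversions contribute at least $\operatorname{long}(T)$. Its short inversions inside $W_j$ contribute at least $\operatorname{loc}_T(j)$. Summing over $j$ and dividing by $L$ counts each of its at most $2R$ short inversions with a weight in $[1-\gamma,1]$. ◀

The last ingredient adapts the dual sampling of [8, Section 4]. It shows that checking $q$ rankings at a time suffices for a fractional solution.

▶ **Lemma 4.4.** *Let $\mathcal E$ be a family of sets of at most $4R$ pairs each, and let $v\in\mathbb R^n$. Suppose that $\min_{E\in\mathcal E}g_T(E)\le v_T$ for every $T\in[n]^q$. Then some $x$ in the convex hull of $\mathcal E$ has $g(x)\le v+4\gamma R$.*

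**Proof.** Let $\nu$ be a distribution on $[n]$, and use a subscript $\nu$ for averages under it. Draw $T$ from $\nu^q$. Since $\|\chi_i\|_2^2\le R$, we have $\mathbb E\|\chi_T-\chi_\nu\|_2\le\sqrt{R/q}$. Applying Cauchy–Schwarz to the minimizer for $T$ gives
$$\min_{E\in\mathcal E}g_\nu(E)\le v_T+4\sqrt R\,\|\chi_T-\chi_\nu\|_2.$$
Taking expectations, $\min_Eg_\nu(E)\le v_\nu+4\gamma R$. This holds for every $\nu$, so the lemma follows from the minimax theorem. ◀

### 4.2 Proof of Proposition 4.1

From $\widehat G(W_j)$ we obtain an estimate of $\operatorname{loc}_T(j)$ within $\zeta$. We also obtain an estimate $\widehat{\operatorname{inv}}_T(j)$ of $\operatorname{inv}_T(j)$ within $\zeta$, because $-\min_{h\in G(W_j)}h_i$ counts the short inversions of $\pi_i$ in $W_j$.

Let $K=R/(\gamma\beta)$, and let $\mathcal H$ be a family of at most $K$ disjoint intervals, each of length at most $\Lambda$. Given $\mathcal H$ and $T$, call $j$ *frozen* if $W_j$ meets an interval of $\mathcal H$ or if $\widehat{\operatorname{inv}}_T(j)\ge\beta$. At most $K(\Lambda+L)$ indices satisfy the first condition, and at most $2LR/\beta$ satisfy the second. So $O(LK/\gamma)$ indices are frozen. Define
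$$\operatorname{rest}(T)=\operatorname{long}(T)+\frac1L\sum_{j\text{ not frozen}}\operatorname{loc}_T(j).$$
Let $\widehat{\operatorname{rest}}(T)$ be the estimate of $\operatorname{best}(T)$, minus $\frac1L$ times the sum of the estimates of $\operatorname{loc}_T(j)$ over the frozen $j$. By Lemma 4.3, its error is $O(\gamma R+\zeta K/\gamma)=O(\gamma R)$.

---

**Algorithm 2** Test for a vector $v$, where $C_0$ is a sufficiently large constant.

1. Enumerate all families $\mathcal H$ as above, and all $h$ in the Minkowski sum $\sum_{B\in\mathcal H}\widehat G(B)$ with $h_a\le2R$.
2. Accept if some choice satisfies $h_T+\widehat{\operatorname{rest}}(T)\le v_T+C_0\gamma R$ for all $T\in[n]^q$.

---

**Proof of (a).** Let $E=\operatorname{Inv}_\ell\sigma$. Partition $[d]$ into *blocks* by a grid of spacing $\Lambda$. By averaging, we can shift the grid so that only $O(\gamma R)$ pairs of $E$ have an endpoint within distance $L$ of a grid boundary.

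Let $\mathcal H$ consist of the blocks that contain at least $\gamma\beta$ pairs of $E$. There are at most $K$ of them. Let $E_0$ be the set of pairs of $E$ inside these blocks. The Minkowski sum contains a vector $h$ within $K\zeta\le\gamma R$ of $g(E_0)$, and this vector has $h_a\le2R$.

Fix $T$. For $e\in E$, let
$$\lambda_e=\mathbb 1_{\{e\in E_0\}}+\tfrac1L\,|\{j\text{ not frozen}:e\subseteq W_j\}|.$$
Then $\lambda_e\in[0,1]$, and $\lambda_e=1$ on $E_0$. Using $\sigma$ as a feasible solution in each minimum that defines $\operatorname{rest}(T)$, we get
$$g_T(E_0)+\operatorname{rest}(T)\le g_T(\operatorname{Inv}\sigma)+\sum_{e\in E}(1-\lambda_e).$$

The pairs near grid boundaries contribute $O(\gamma R)$ to the last sum. For every other $e\notin E_0$, all windows containing $e$ lie in a single block outside $\mathcal H$. Such a window contains fewer than $\gamma\beta$ pairs of $E$, and it can be frozen only by the second condition. These pairs therefore contribute at most
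$$\gamma|E|+\frac1L\cdot\frac{2LR}\beta\cdot\gamma\beta\le3\gamma R.$$
Hence $h_T+\widehat{\operatorname{rest}}(T)\le v_T+O(\gamma R)$ for all $T$, and the test accepts.

**Proof of (b).** Suppose the test accepts with $\mathcal H$ and $h$. Choose orderings of the intervals of $\mathcal H$ whose short inversions form a set $E_0$ with $\|g(E_0)-h\|_\infty\le\gamma R$. Then $|E_0|=g_a(E_0)\le3R$.

Let $\mathcal E$ be the family of sets $\operatorname{Inv}_\ell(\sigma')\cup E'$, where $E'$ is a set of at most $2R$ long pairs and $\sigma'\in\mathcal S_d$ satisfies:

1. $|\operatorname{Inv}_\ell\sigma'|\le2R$;
2. no inversion of $\sigma'$ has an endpoint in an interval of $\mathcal H$;
3. every interval of length $L$ contains at most $8\beta$ short inversions of $\sigma'$.

For a tuple $T$ and a residue class modulo $L$, order each unfrozen window of the class optimally and leave the frozen ones in anchor order. Then add the minimizing set of long pairs. The result belongs to $\mathcal E$. In particular, condition 3 holds because each unfrozen window receives at most $2(\beta+\zeta)\le4\beta$ short inversions, and an interval of length $L$ meets at most two windows of the class.

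The average of $g_T$ over these $L$ members of $\mathcal E$ is $\operatorname{rest}(T)$. Since the test accepted,
$$\min_{E\in\mathcal E}g_T(E)\le v_T-g_T(E_0)+O(\gamma R)\qquad\text{for all }T.$$
By Lemma 4.4, there is a distribution $\mu$ over pairs $(\sigma',E')$ whose mean indicator vector $x$ satisfies
$$g(E_0)+g(x)\le v+O(\gamma R).\tag{8}$$
Write $x=x'+y$, where $x'$ is supported on short pairs and $y$ on long pairs. Both have mass at most $2R$.

We next round $x'$. By averaging, some grid of spacing $L$ separates pairs of total $x'$-mass at most $2\gamma R$. For each interval of this grid, draw $\sigma'$ independently from $\mu$ and order the interval as $\sigma'$ does. Let $\sigma_1$ be the concatenation of these orderings.

Each $g_i(\operatorname{Inv}_\ell\sigma_1)$ is a sum of independent terms of absolute value at most $8\beta$. Its mean is $g_i(x')\pm2\gamma R$, and its variance is at most $8\beta\cdot2R$. By Bernstein's inequality and a union bound, some outcome satisfies
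$$\|g(\operatorname{Inv}_\ell\sigma_1)-g(x')\|_\infty=O\big(\gamma R+\sqrt{\beta R\log n}+\beta\log n\big)=O(\gamma R).\tag{9}$$
Coordinate $a$ of (9) gives $|\operatorname{Inv}_\ell\sigma_1|\le3R$.

By condition 2, $\sigma_1$ fixes every candidate in the intervals of $\mathcal H$. Reordering these intervals as chosen above gives a permutation $\sigma_0$ whose short inversions are the disjoint union of $E_0$ and $\operatorname{Inv}_\ell\sigma_1$. Thus $|\operatorname{Inv}_\ell\sigma_0|+|y|\le8R$. Applying Lemma 4.2 to $\sigma_0$ and $y$, and using (8) and (9), gives the required $\sigma$. ◀

### 4.3 Proof of Theorem 1.3

Let $\alpha=\Theta(\epsilon)$ be a sufficiently small power of two, and put $\gamma=\alpha^2$.

**The sketch.** The first part consists of the sketches of Theorem 3.1 for pairs and for $q$-tuples, with accuracy $\gamma$ and failure probability $\delta/(4n^q)$. With probability at least $1-\delta/2$, it gives $(1\pm\gamma)$-estimates of all pairwise distances and of the 1-median values of all $q$-tuples. Fix such an outcome.

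The second part is independent of the first. For each power of four $R$ with $1\le R\le16d^2/\alpha$, draw a probe of length $\Lambda$ and accuracy $\zeta/\Lambda^2=\gamma^{13}/\log n$. Store the records $(u,\tilde\pi(u))$, for $u\in S$, with capacity $8s^2$. Set the failure probability of each probe to $\delta/(2n)$ divided by the number of scales. Both parts have size $\mathrm{poly}(\log(nd/\delta)/\epsilon)$.

Consider an anchor $\pi_a$ and a scale $R$. Let $\tau_i=\tau(\pi_a,\pi_i)$, and let $\widehat\tau_i$ be its estimate. Call $i$ *near* if $\widehat\tau_i\le R/2$, and *far* otherwise. Near indices have $\tau_i\le R$, and far ones have $\tau_i\ge R/4$. Form an instance by replacing every far ranking with a copy of $\pi_a$.

These instances do not depend on the second part of the sketch. So with probability at least $1-\delta/2$, Lemma 2.3 holds for all of them. Since $R\le\Lambda^2$, part (b) of that lemma and Fact 2.1 give the decoder all the views, and part (a) gives the sets $\widehat G(W)$.

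By (1), $\operatorname{best}(T)$ is the 1-median value of the tuple minus its average distance to the anchor. Both are at most $R$, so $\operatorname{best}(T)$ is known within $2\gamma R$. Thus Proposition 4.1 applies to every anchor and scale. The rest of the argument is deterministic, so it holds for all queries at once.

**The decoder.** Given $r$, replace each $r_i$ by $\min\{r_i,d^2\}$, and let $a$ minimize $r_a$.

If $r_a<1$, the only possible common point of the balls is $\pi_a$. The decoder accepts if $\widehat\tau_i\le(1+\gamma)r_i$ for all $i$, and this satisfies Definition 1.2.

Otherwise, let $R$ be the least power of four with $R\ge4r_a/\alpha$. Put $v_i=r_i-\widehat\tau_i+\gamma R$ for near $i$, and $v_i=v_a$ for far $i$. The decoder accepts if Algorithm 2 accepts $v$ and every far $i$ satisfies
$$\widehat\tau_i\le(1+\gamma)(r_i+r_a).\tag{10}$$

**Correctness.** Suppose $\tau(\sigma,\pi_i)\le r_i$ for all $i$. Then (10) follows from the triangle inequality. Moreover $|\operatorname{Inv}\sigma|\le r_a\le R$, and (1) gives $g(\operatorname{Inv}\sigma)\le v$ in the modified instance. So the decoder accepts.

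Conversely, suppose it accepts. Proposition 4.1 gives $\sigma$ with $\tau(\sigma,\pi_i)\le r_i+O(\gamma R)$ for all near $i$, including $i=a$. Since $\gamma R\le16\alpha r_a$, this is at most $(1+O(\alpha))r_i$.

For far $i$, we have $r_a\le\alpha R/4\le\alpha\tau_i$. So (10) implies $\tau_i\le(1+O(\alpha))r_i$, and
$$\tau(\sigma,\pi_i)\le\tau_i+\tau(\sigma,\pi_a)\le\tau_i+2r_a\le(1+O(\alpha))r_i.$$
For $\alpha$ a small enough multiple of $\epsilon$, all these distances are at most $(1+\epsilon)r_i$. ◀

## 5 Streaming and dynamic algorithms

We now prove Theorem 1.5. A linear sketch can be maintained under insertions and deletions, so part (b) follows from Corollary 1.4.

### 5.1 Kemeny score in polylogarithmic space

**Proof of Theorem 1.5(a).** Before the stream starts, choose uniformly an anchor index $a\in[n]$ and a tuple $T\in[n]^q$, where $q=\Theta(1/\epsilon^2)$. Let $A$ be the average distance from $\pi_a$ to all the rankings, and let $A_T$ be the average over $T$. Write $\operatorname{med}(T)$ for the 1-median value of the sampled rankings, and $\bar g,\bar\chi$ for averages over $[n]$. By (1),
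$$\operatorname{med}(P)=A+\min_\sigma\bar g(\operatorname{Inv}\sigma),\qquad\operatorname{med}(T)=A_T+\min_\sigma g_T(\operatorname{Inv}\sigma).$$

The triangle inequality gives $\mathbb E A\le2\operatorname{med}(P)$. Given $a$, we have $\mathbb E A_T=A$ and $\mathbb E\|\chi_T-\bar\chi\|_2^2\le A/q$. So with probability $0.9$,
$$A=O(\operatorname{med}(P)),\qquad A_T=O(A),\qquad\|\chi_T-\bar\chi\|_2=O(\sqrt{A/q}).$$
The two minimizers have at most $2A$ and $2A_T$ inversions, respectively. By Cauchy–Schwarz, the two minima differ by $O(A/\sqrt q)$. Hence
$$A+\operatorname{med}(T)-A_T=(1\pm O(\epsilon))\operatorname{med}(P).$$

All three terms on the left are $O(\operatorname{med}(P))$, so it suffices to estimate each within factor $1\pm\epsilon$. Theorem 3.1 does this for $\operatorname{med}(T)$ and $A_T$, from the sketches of $q+1$ rankings.

To estimate $A$, define two rankings of the $nd$ candidates $(i,u)$ by
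$$\Pi(i,u)=(i-1)d+\pi_i(u),\qquad\Pi'(i,u)=(i-1)d+\pi_a(u).$$
Then $\tau(\Pi,\Pi')=nA$. Each stream update changes one entry of $\Pi$ and at most $n$ entries of $\Pi'$. So Theorem 3.1 for two rankings estimates $A$ using $\mathrm{poly}(\log(nd)/\epsilon)$ bits. Rescaling $\epsilon$ completes the proof. ◀

### 5.2 Lower bound of $\Omega(n)$ for 1-center

The argument is a standard reduction from the Index problem, like those used for Euclidean extent problems in [1].

**Proof of Theorem 1.5(c).** Encode a binary string as a ranking by swapping candidates $2j-1$ and $2j$ exactly when bit $j$ is 1. This is an isometry from Hamming distance. Any center can be replaced by the encoded string that orders these pairs in the same way, without increasing any distance.

Take strings $c_0,\dots,c_{n-2}\in\{0,1\}^{5k}$ at pairwise distance at least $2k$, where $k=O(\log n)$. Alice holds $n-2$ bits. For each $i\in[n-2]$, she inserts $c_i(01)^{3k}$ if her $i$th bit is 1, and $c_0(01)^{3k}$ otherwise. Bob holds an index $j$. He inserts $\bar c_j0^{6k}$ and $\bar c_j1^{6k}$, where $\bar c_j$ is the complement of $c_j$.

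If bit $j$ is 0, the center $\bar c_j(01)^{3k}$ has radius at most $3k$. If bit $j$ is 1, consider any center, and let $z$ be the distance of its first $5k$ bits from $\bar c_j$. It is at distance at least $5k-z$ from Alice's $j$th string, and at least $3k+z$ from one of Bob's strings. Its radius is therefore at least $4k$.

An approximation within a factor below $4/3$ thus reveals bit $j$. The one-way randomized communication complexity of this problem is $\Omega(n)$ [17]. ◀
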